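# Regression with a vanishing random design: a minimax study over arbitrary function classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian regression with a known design density $g$ is considered. We assume only that the function class is uniformly bounded and that, under the uniform design, it can be estimated in $\mathbb L^q$ norm (pointwise if $q=\infty$) at the rate $n^{-\alpha}$, with $0<\alpha<1/2$. For $q\ge2$ and $1\le p<q$, we determine up to constants, for every $g$ and $n$, the largest minimax $\mathbb L^p$ risk that such a class can have under the design $g$. All these classes keep the rate $n^{-\alpha}$ in $\mathbb L^p$ if and only if $1/g$ belongs to the Lorentz space $\mathbb L^{a,\alpha p}$, where $\alpha/a=1/p-1/q$. If $p\le q<2$ or $p=q<\infty$, they all keep the rate if and only if $g$ is bounded from below.

**Key Words:** Random design, vanishing density, covariate shift, minimax rate, mutual information.

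**AMS subject classification:** 62G08, 62C20.

## 1 Motivation

Consider $n$ independent pairs $(X_i,Y_i)$ such that
$$Y_i=f(X_i)+\xi_i,\qquad i=1,\dots,n.\tag{1.1}$$
The $X_i$ have a known density $g$ on $[0,1]$, and the $\xi_i$ are standard Gaussian and independent of the design. For $1\le p<\infty$, the minimax risk of a class $\mathcal F$ is
$$\mathcal R_n(\mathcal F,g)=\inf_{\hat f}\sup_{f\in\mathcal F}\mathbb E_f\int_0^1|\hat f(x)-f(x)|^p\,dx .$$

Chesneau (2006) studied this risk for bounded functions in a Besov ball $B^s_{\pi,r}$. Put $\alpha=s/(2s+1)$. He obtained three kinds of results.

- If $\pi\ge p$ and $1/g\in\mathbb L^{\max(p,2)-1}$, the risk has the usual order $n^{-\alpha p}$.
- If $g$ is bounded from below and $s>1/\pi+1/2$, the usual order persists for $\pi<p<\pi(2s+1)$.
- If $g(x)=(\sigma+1)x^\sigma$ with $\sigma>2/p$, the risk is at least $cn^{-pv}$, where
$$v=\frac{s-1/\pi+1/p}{2s+1+\sigma-2/\pi}.\tag{1.2}$$

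Vanishing designs have also been treated for other specific classes. Gaïffas (2005) found pointwise rates. Antoniadis et al. (2014) found the $\mathbb L^2$ rates over Besov balls, up to logarithms, when $g$ has finitely many zeros of prescribed order. Under the name of covariate shift, Hölder classes were studied by Kpotufe and Martinet (2021) and Pathak et al. (2022). Zamolodtchikov (2026) showed that negative moments of $g$ govern the Hölder rates, up to logarithms, for smoothness at most one and under a local mass condition. Ma et al. (2023) obtained near-optimal $\mathbb L^2$ rates under $1/g\in\mathbb L^1$ for kernel classes with uniformly bounded eigenfunctions. All these proofs use the local or Hilbertian structure of the class.

We ask how far Chesneau's first and third results can be improved when only information of the second kind is available. Thus all we know of $\mathcal F$ is that it is bounded and has the rate $n^{-\alpha}$ in $\mathbb L^q$ under the uniform design.

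First, for $q\ge2$ and $p<q$, we compute the worst minimax risk over all such classes, for every $g$ and $n$, without logarithmic loss. Second, for all $p\le q$, we characterize the designs that preserve the rate. For $q\ge2$ and $p<q$, the critical integrability exponent of $1/g$ is
$$a=\frac{\alpha p}{1-p/q}.\tag{1.3}$$
For $q<2$ or $p=q$, no finite exponent suffices. Finally, at $\alpha=s/(2s+1)$ and $q=\pi(2s+1)$, with $s>1/\pi$ and $\sigma>1/a$, the general formula returns exactly the exponent (1.2). So Chesneau's example cannot be made worse by any other class with these parameters.

One might try to get (1.3) by using the $\mathbb L^q$ rate separately on each level set of $g$ and applying Hölder's inequality. This argument fails. An estimator for the uniform design may need observations everywhere, and Proposition 3.1 shows that, for every finite $q\ne2$, the $\mathbb L^q$ rate can be lost even on $\{g>1/2\}$. We instead fill the holes of the design with layers of fictitious observations, and then remove the layers one at a time. The information carried by a layer controls the effect of its removal on the rest of the interval.

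Several tools are borrowed. Combining the chain rule with an average over the sample size goes back to work of Barron; see Yang and Barron (1999). Our use of it is close to the decorrelation lemmas of Montanari (2008) and Raghavendra and Tan (2012). The passage from information to a difference of means is as in Xu and Raginsky (2017). The medians of independent estimators follow Nemirovski and Yudin (1983) and Hsu and Sabato (2016). The lower bounds use Assouad's method.

Section 2 defines the classes. Section 3 contains the results and the proofs of the theorems. The remaining proofs are in Section 4.

## 2 Function classes and hypercubes

We fix $0<\alpha<1/2$, $1\le q\le\infty$ and $L,M>0$. Unless stated otherwise, the constants $C,c>0$ and those in $\asymp$ depend only on $(\alpha,p,q,L,M)$. We write $|B|$ for Lebesgue measure and put $1/\infty=0$. "Bounded from below" means $\operatorname{ess\,inf}g>0$. Estimators may be randomized, which does not change $\mathcal R_n$ because the loss is convex.

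The interval is used only as a measure space. Hence Theorems 3.1 and 3.2 also hold on $[0,1]^d$, or on any standard probability space without atoms.

### 2.1 Classes of order $(\alpha,q)$

**Definition 2.1.** A nonempty class $\mathcal F$ of Borel functions $f:[0,1]\to[-M,M]$ is *of order $(\alpha,q)$* if, for every $m\ge1$, some estimator $T_m$ based on $m$ observations with uniform design satisfies
$$\sup_{f\in\mathcal F}\big\|\,\mathbb E_f|T_m(\cdot)-f(\cdot)|\,\big\|_q\le Lm^{-\alpha}.$$

For $q=\infty$ this is a bound on the pointwise risk. For finite $q$ it follows from $\mathbb E_f\|T_m-f\|_q^q\le L^qm^{-\alpha q}$. The next lemma gives the converse, up to the constant.

**Lemma 2.1.** *Let $\mathcal F$ be of order $(\alpha,q)$, and let $r\in[1,q]$ be finite. For every $m\ge0$, there is an estimator $T_m^*$ based on $m$ observations with uniform design such that, for all $f\in\mathcal F$ and all Borel sets $B$,*
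$$\mathbb E_f\int_B|T^*_m-f|^r\le C|B|^{1-r/q}(1+m)^{-\alpha r}.$$
*Here $C$ may depend on $r$.*

### 2.2 Hypercubes

Let $\Phi$ be a finite or countable family of Borel functions $\phi:[0,1]\to[0,M]$, with $\|\phi\|_2>0$ and disjoint supports. Its *hypercube* is the convex symmetric class
$$\mathcal F_\Phi=\Big\{\sum_{\phi\in\Phi}\theta_\phi\phi:\ |\theta_\phi|\le1\Big\}.$$
We set
$$e_{\Phi,m}=\sum_{\phi\in\Phi}\phi\,\min\big(1,(m\|\phi\|_2^2)^{-1/2}\big).$$

**Lemma 2.2.** *(a) If $(2+M)\|e_{\Phi,m}\|_q\le Lm^{-\alpha}$ for all $m\ge1$, then $\mathcal F_\Phi$ is of order $(\alpha,q)$.*

*(b) In the model (1.1), for every Borel set $B$,*
$$\inf_{\hat f}\sup_{f\in\mathcal F_\Phi}\mathbb E_f\int_B|\hat f-f|^p\ \ge\ \frac12\sum_{\phi\in\Phi}\exp\Big(-2n\int\phi^2g\Big)\int_B\phi^p .$$

## 3 Minimax study over classes of order $(\alpha,q)$

Let $\mathcal R_n^*(g)$ be the supremum of $\mathcal R_n(\mathcal F,g)$ over all classes of order $(\alpha,q)$. Put
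$$H_0=[0,1],\qquad H_k=\{g\le2^{-k}\}\ \ (k\ge1),\qquad \delta_k=|H_k|,\qquad t_k=n2^{-k}.$$
For $q\ge2$, let $K=K(n,g)$ be the largest $k$ such that $\delta_k>0$ and
$$(t_k\delta_k)^{-1/2}\le t_k^{-\alpha}\delta_k^{-1/q}\le1.\tag{3.1}$$
These conditions hold at $k=0$, fail when $t_k<1$, and become stronger as $k$ grows. So they hold exactly for $0\le k\le K$. Define
$$S_n(g)=n^{-\alpha p}\sum_{k=0}^{K}2^{k\alpha p}\,\delta_k^{1-p/q}.$$

**Theorem 3.1.** *Let $0<\alpha<1/2$, $2\le q\le\infty$ and $1\le p<q$. For every density $g$ and every $n\ge1$,*
$$\mathcal R_n^*(g)\asymp S_n(g).$$
*The lower bound is attained by a hypercube depending on $n$ and $g$.*

We say that $g$ *preserves the rate* if $\mathcal R_n(\mathcal F,g)=O(n^{-\alpha p})$ for every class $\mathcal F$ of order $(\alpha,q)$.

**Theorem 3.2.** *Let $0<\alpha<1/2$ and $1\le p\le q\le\infty$, with $p<\infty$.*

*(i) If $q\ge2$ and $p<q$, then $g$ preserves the rate if and only if*
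$$\sum_{k\ge0}2^{k\alpha p}\,\delta_k^{1-p/q}<\infty.\tag{3.2}$$

*(ii) If $q<2$ or $p=q$, then $g$ preserves the rate if and only if it is bounded from below.*

*Whenever the condition fails, a single hypercube $\mathcal F$ of order $(\alpha,q)$ satisfies $\limsup_n n^{\alpha p}\mathcal R_n(\mathcal F,g)=\infty$.*

With $a$ as in (1.3), the series in (3.2) is $\sum_k(2^k\delta_k^{1/a})^{\alpha p}$. So (3.2) says that $1/g$ lies in the Lorentz space $\mathbb L^{a,\alpha p}$. It holds if $1/g\in\mathbb L^{a'}$ for some $a'>a$, and it implies $1/g\in\mathbb L^{a'}$ for all $a'<a$. For $q=\infty$ it is exactly $\int g^{-\alpha p}<\infty$.

The next example shows that the damage caused by a hole need not stay in the hole.

**Proposition 3.1.** *Suppose that $1\le p\le q<2$ or that $2<p=q<\infty$. If $g$ is not bounded from below, some hypercube $\mathcal F$ of order $(\alpha,q)$ satisfies*
$$\limsup_{n\to\infty}\ n^{\alpha p}\inf_{\hat f}\sup_{f\in\mathcal F}\mathbb E_f\int_{\{g>1/2\}}|\hat f-f|^p=\infty .$$

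We now specialize to the densities of Chesneau's example.

**Corollary 3.1.** *Under the assumptions of Theorem 3.1, let $g(x)=(\sigma+1)x^\sigma$ with $\sigma>0$. Put $\kappa=\alpha q$ if $\alpha q\le1$, and $\kappa=(1-2\alpha)/(1-2/q)$ otherwise. For $n\ge2$, with constants depending also on $\sigma$,*
$$\mathcal R_n^*(g)\asymp\begin{cases}n^{-\alpha p}&\text{if }\sigma<1/a,\\ n^{-\alpha p}\ln n&\text{if }\sigma=1/a,\\ n^{-pw}&\text{if }\sigma>1/a,\end{cases}\qquad w=\frac{\alpha+\kappa(1/p-1/q)}{1+\kappa\sigma}.$$
*If $\alpha=s/(2s+1)$ and $q=\pi(2s+1)$ with $s>1/\pi$, then $w$ equals the exponent $v$ of (1.2).*

As an illustration, the uniform-design result for Besov balls yields results for vanishing designs without any further use of wavelets.

**Corollary 3.2.** *Let $1\le\pi<\infty$, $s>1/\pi+1/2$ and $1\le p<\pi(2s+1)$. Let $\mathcal F$ consist of the functions of a ball of $B^s_{\pi,r}$ that are bounded by $M$, and put*
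$$a_*=\frac{sp\pi}{\pi(2s+1)-p}.$$
*If $1/g\in\mathbb L^{a'}$ for some $a'>a_*$, then $\mathcal R_n(\mathcal F,g)=O(n^{-sp/(2s+1)})$. If $g(x)=(\sigma+1)x^\sigma$ with $\sigma>1/a_*$, then $\mathcal R_n(\mathcal F,g)=O(n^{-pv+\varepsilon})$ for every $\varepsilon>0$.*

For $\pi\ge p$ we have $a_*\le p/2$, so $a_*<\max(p,2)-1$ unless $p=\pi=2$. For $p=2$, the threshold $\sigma=1/a_*$ is the one found by Antoniadis et al. (2014).

### 3.1 Proofs of Theorem 3.1 and Theorem 3.2

For $q\ge2$ and $p\le q$, write $S=S_n(g)$ and $V_k=H_k\setminus H_{k+1}$. Set
$$A_k=\min(1,t_k^{-\alpha}\delta_k^{-1/q}),\qquad u_k=\delta_k^{1/p}A_k,\qquad N_k=t_k\delta_kA_k^2,$$
with $A_k=1$ if $\delta_k=0$. These are the amplitude, the $\mathbb L^p$ norm and the dimension of the hardest signal on $H_k$. We have
$$S=\sum_{k=0}^Ku_k^p\ge n^{-\alpha p},\qquad u_{k+1}\le2^\alpha u_k,\qquad N_{k+1}\le2^{-(1-2\alpha)}N_k.\tag{3.3}$$
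By the definition of $K$, we have $N_k\ge1$ for $k\le K$, and
$$A_{K+1}=1\quad\text{or}\quad N_{K+1}<1.\tag{3.4}$$

**Proof of Theorem 3.1.** *Proof of the upper bound.* Let $\mathcal F$ be of order $(\alpha,q)$. Put
$$\beta=\frac{1-2\alpha}4,\qquad b=\lfloor p/\beta\rfloor+1,\qquad m=\Big\lfloor\frac n{3(2b-1)}\Big\rfloor .$$
If $m=0$, then $n\le C$ and the zero estimator suffices. So assume $m\ge1$, and note that $m\asymp n$.

A *Poisson sample with intensity $\lambda$* is a Poisson process on $[0,1]$ with intensity $\lambda(x)dx$, in which each point $x$ carries a label $f(x)+\xi$ with independent standard Gaussian noise. Given $f$, take the following independent objects:

- a Poisson sample $Z$ with intensity $mg$;
- pairs $Z'_1,\dots,Z'_m$ from the model (1.1);
- an index $\iota$, uniform on $\{0,\dots,m-1\}$.

Let $\mathcal D=(\iota,Z,Z_1',\dots,Z'_\iota)$. The first lemma reduces the problem to a weak Bayesian bound.

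**Lemma 3.1.** *Suppose that, for every finitely supported prior on $\mathcal F$, an independent draw $f'$ from the posterior given $\mathcal D$ satisfies*
$$\mathbb E\|f'-f\|_p^\beta\le CS^{\beta/p}.\tag{3.5}$$
*Then $\mathcal R_n(\mathcal F,g)\le CS$.*

Fix such a prior. From now on expectations include the random $f$, and
$$\|h\|_{r,B}=\Big(\mathbb E\int_B|h|^r\Big)^{1/r}.$$

We introduce the fictitious layers. If $t_k\ge1$, let $W_k$ be a Poisson sample with intensity $m2^{-k}\mathbf 1_{H_k}$. If $t_k<1$, let $W_k$ be empty. Given $f$, the layers are independent of each other and of the previous objects. Define
$$\mathcal G_k=\sigma(\mathcal D,W_k,W_{k+1},\dots),\qquad\mu_k(x)=\mathbb E(f(x)\mid\mathcal G_k),\qquad d_k=\mu_k-\mu_{k+1}.$$

**Lemma 3.2 (Moment inequality).** *Let $r\in[1,q]$ be finite, and let $\mathcal G$ be a $\sigma$-field containing $\sigma(Z,W_k)$. If $|B|>0$, then*
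$$\|f-\mathbb E(f\mid\mathcal G)\|_{r,B}\le C|B|^{1/r}\min(1,t_k^{-\alpha}|B|^{-1/q}),$$
*where $C$ may depend on $r$. The same bound holds for $\|d_k\|_{r,B}$.*

The key step is the following lemma, where $I$ denotes mutual information. Its second inequality controls the effect of the layer $W_k$ outside $H_k$.

**Lemma 3.3 (Information inequality).** *For every $k\ge0$,*
$$I(f;W_k\mid\mathcal G_{k+1})\le CN_k\qquad\text{and}\qquad n\,\mathbb E\int_0^1d_k^2\,g\le CN_k.$$

Interpolating between these two lemmas gives geometric decay across the level sets.

**Lemma 3.4.** *There is $\gamma=\gamma(\alpha,p,q)>0$ such that, for $0\le j\le k$,*
$$\|d_k\|_{p,V_j}\le C2^{-\gamma(k-j)}(u_j+u_k).$$

Let $l\le J$ be integers such that $l=J$ or $A_l=1$. We claim that
$$\mathbb E\|f-\mu_J\|_p^p\le C\sum_{k=0}^lu_k^p.\tag{3.6}$$
On $H_l$ we have $\|f-\mu_J\|_{p,H_l}\le Cu_l$. This follows from Lemma 3.2 if $l=J$, and from boundedness if $A_l=1$. On $V_j$, for $j<l$, write
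$$f-\mu_J=f-\mu_j+\sum_{k=j}^{J-1}d_k.$$
If $l\le k<J$, then $A_l=1$, so $u_k\le\delta_l^{1/p}=u_l$. Lemmas 3.2 and 3.4 therefore give
$$\|f-\mu_J\|_{p,V_j}\le C\sum_{k=j}^l2^{-\gamma(k-j)}u_k.$$
The sets $V_0,\dots,V_{l-1},H_l$ partition $[0,1]$. Summing $p$-th powers and applying Young's convolution inequality proves (3.6).

We next construct, for each integer $i\ge0$, a randomized estimator $\hat\mu_i$ based on $\mathcal D$ alone such that
$$\mathbb P\big(\|\hat\mu_i-f\|_p>2^iS^{1/p}\big)\le C2^{-2\beta i}.\tag{3.7}$$
There are two cases, by (3.4).

If $A_{K+1}=1$, take $l=K+1$, and take $J\ge l$ with $t_J<1$. Then $\mu_J$ depends only on $\mathcal D$. By (3.3) and (3.6), its risk is at most $CS$. Markov's inequality gives (3.7) for $\hat\mu_i=\mu_J$.

If $N_{K+1}<1$, take $l=J=K+1+i$. Now (3.3) and (3.6) give $\mathbb E\|f-\mu_J\|_p^p\le C2^{i\alpha p}S$. Since $(1-\alpha)p>2\beta$, the function $\mu_J$ satisfies (3.7). However, it uses the fictitious data $W=(W_k)_{k\ge J}$. By the chain rule, Lemma 3.3 and (3.3),
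$$I(f;W\mid\mathcal D)=\sum_{k\ge J}I(f;W_k\mid\mathcal G_{k+1})\le C2^{-4\beta i}.$$
Draw $W^*$ from the conditional law of $W$ given $\mathcal D$, independently of $f$ given $\mathcal D$. By Pinsker's inequality, the laws of $(f,\mathcal D,W)$ and $(f,\mathcal D,W^*)$ are within $C2^{-2\beta i}$ in total variation. Thus (3.7) holds for the estimator $\hat\mu_i$ obtained by substituting $W^*$ for $W$ in $\mu_J$.

Finally, take the posterior draw $f'$ independent of $(f,\hat\mu_i)$ given $\mathcal D$. The pairs $(f',\hat\mu_i)$ and $(f,\hat\mu_i)$ have the same law. By the triangle inequality,
$$\mathbb P\big(\|f'-f\|_p>2^{i+1}S^{1/p}\big)\le C2^{-2\beta i},\qquad i\ge0.$$
This implies (3.5), and Lemma 3.1 gives the upper bound.

*Proof of the lower bound.* We use a construction that can be confined to a portion of the interval.

**Lemma 3.5.** *Let $q\ge2$, $1\le p\le q$, $p<\infty$ and $L'>0$. Let $\Omega$ be a Borel set such that $|\Omega\cap H_k|=\omega\delta_k$ for all $k$, where $0<\omega\le1$. For every $n$, there is a finite family $\Phi$ supported in $\Omega$ such that*
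$$\|e_{\Phi,m}\|_q\le L'm^{-\alpha}\quad(m\ge1),\qquad\sum_{\phi\in\Phi}\exp\Big(-2n\int\phi^2g\Big)\int\phi^p\ge c'S_n(g).$$
*The constant $c'>0$ depends only on $(\alpha,p,q,M,L',\omega)$.*

Take $\Omega=[0,1]$ and $L'=L/(2+M)$, and apply Lemma 2.2. This proves Theorem 3.1. □

**Proof of Theorem 3.2.** *Proof of sufficiency.* Part (i) follows from Theorem 3.1. For (ii), suppose that $g\ge g_0>0$ almost everywhere. Keep each observation with probability $g_0/g(X_i)$. This produces a uniform sample whose size is binomial with parameters $(n,g_0)$. The size is at least $ng_0/2$ except with exponentially small probability. Lemma 2.1 with $r=p$ gives a risk $O(n^{-\alpha p})$.

*Proof of necessity.* The case $q<2$ follows from Proposition 3.1, so let $q\ge2$. If the condition in (i) or (ii) fails, then every $\delta_k$ is positive and the series (3.2) diverges. For fixed $k$, (3.1) holds for all large $n$. Hence $K\to\infty$ and $n^{\alpha p}S_n(g)\to\infty$.

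Split each $V_k$, and also $\{g=0\}$, in the proportions $2^{-i}$, $i\ge1$. This gives disjoint sets $\Omega_i$ with
$$|\Omega_i\cap H_k|=2^{-i}\delta_k\qquad(i\ge1,\ k\ge0).\tag{3.8}$$
Apply Lemma 3.5 on $\Omega_i$ with $L'=2^{-i}L/(2+M)$, and denote its constant by $c_i'$. Choose $n_i\ge i$ such that $c'_in_i^{\alpha p}S_{n_i}(g)\ge i$, and let $\Phi_i$ be the corresponding family.

For $\Phi=\bigcup_i\Phi_i$ we have $e_{\Phi,m}=\sum_ie_{\Phi_i,m}$. By Lemma 2.2, $\mathcal F_\Phi$ is of order $(\alpha,q)$ and $n_i^{\alpha p}\mathcal R_{n_i}(\mathcal F_\Phi,g)\ge i/2$. □

**Remark 3.1.** The upper bound is an existence result. Its estimator depends on $g$ and $\mathcal F$, and no efficient algorithm is claimed. The conditions of Theorem 3.2 are necessary for preserving the rate of *all* classes of order $(\alpha,q)$; a particular class may need less. For $q<2$ or $p=q$ we obtain the criterion, but not the order of $\mathcal R_n^*(g)$.

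## 4 Appendix: proofs of the lemmas, the proposition and the corollaries

**Proof of Lemma 2.1.** Let $h=\lfloor r\rfloor+1$ and $m'=\lfloor m/(2h-1)\rfloor$. If $m'=0$, take $T_m^*=0$. Otherwise, let $T_m^*$ be the pointwise median of $2h-1$ copies of $T_{m'}$ computed on disjoint blocks.

Put $e(x)=\mathbb E_f|T_{m'}(x)-f(x)|$. If the median errs by more than $\lambda e(x)$, then so do at least $h$ copies. This has probability at most $2^{2h-1}\lambda^{-h}$. Since $h>r$, we get $\mathbb E_f|T_m^*(x)-f(x)|^r\le Ce(x)^r$. Hölder's inequality gives $\int_Be^r\le|B|^{1-r/q}\|e\|_q^r$, which concludes the proof. □

**Proof of Lemma 2.2.** (a) Under the uniform design, the estimator
$$\frac1{m\|\phi\|_2^{2}}\sum_{i=1}^mY_i\phi(X_i)$$
is unbiased for $\theta_\phi$, with variance at most $(1+M^2)/(m\|\phi\|_2^2)$. Clip it to $[-1,1]$ to obtain $\hat\theta_\phi$. Then $T_m=\sum_\phi\hat\theta_\phi\phi$ satisfies $\mathbb E_f|T_m-f|\le(2+M)e_{\Phi,m}$.

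(b) It suffices to treat finite $\Phi$. Put the uniform prior on $\theta\in\{-1,1\}^\Phi$. Let $f_+$ and $f_-$ be vertices that differ only in $\theta_\phi$, and let $\mathbb P_\pm$ be the laws of the sample. On the support of $\phi$, convexity gives
$$|\hat f-f_+|^p+|\hat f-f_-|^p\ge2\phi^p.$$
So the average of the two risks on the intersection of this support with $B$ is at least $\int_B\phi^p\cdot\int\min(d\mathbb P_+,d\mathbb P_-)$.

We have $\mathrm{KL}(\mathbb P_+,\mathbb P_-)=2n\int\phi^2g$. The Bretagnolle–Huber inequality states that $\int\min(d\mathbb P_+,d\mathbb P_-)\ge\frac12e^{-\mathrm{KL}(\mathbb P_+,\mathbb P_-)}$ (Tsybakov, 2009, Lemma 2.6). Average over the other coordinates and sum over $\phi$. □

**Proof of Lemma 3.1.** Let $\mathcal F_0\subset\mathcal F$ be finite. Consider the randomized $\mathcal F_0$-valued rules $\tilde f$ based on $\mathcal D$. Their risk vectors $(\mathbb E_f\|\tilde f-f\|_p^\beta)_{f\in\mathcal F_0}$ form a convex set. By (3.5) and the finite-dimensional separation theorem, one rule satisfies
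$$\max_{f\in\mathcal F_0}\mathbb E_f\|\tilde f-f\|_p^\beta\le CS^{\beta/p}.$$

Take $2b-1$ independent copies of this rule. Let $\hat f$ be a copy that is the centre of a smallest closed $\mathbb L^p$ ball containing $b$ of the copies. Suppose that $b$ copies lie within distance $y$ of $f$. Then this ball has radius at most $2y$ and contains one of those copies, so $\|\hat f-f\|_p\le3y$. Consequently,
$$\mathbb P_f\big(\|\hat f-f\|_p>3\lambda S^{1/p}\big)\le2^{2b-1}(C\lambda^{-\beta})^b.$$
Since $b\beta>p$, we obtain $\mathbb E_f\|\hat f-f\|_p^p\le CS$ on $\mathcal F_0$.

The copies use at most $n/3$ observations, plus a Poisson number with mean at most $n/3$. They can thus be built from $n$ observations, except with probability $e^{-cn}$. On that event, return any element of $\mathcal F_0$. This adds at most $Ce^{-cn}\le CS$ to the risk.

It remains to pass from $\mathcal F_0$ to $\mathcal F$. The class $\mathcal F$ is totally bounded in $\mathbb L^1$. Indeed, given $\varepsilon>0$, choose $m'$ with $Lm'^{-\alpha}\le\varepsilon/8$. Then $T_{m'}$ identifies the members of any finite $\varepsilon$-separated subset with error probability at most $1/4$. The pairwise divergences are at most $2M^2m'$, so Fano's inequality bounds the size of such a subset.

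Let $\mathcal F_0$ be a finite $\varepsilon$-net. If $\|f-f_0\|_1\le\varepsilon$, then for every $\Lambda>0$,
$$\|f-f_0\|_p^p\le(2M)^{p-1}\varepsilon,\qquad\int(f-f_0)^2g\le2M\Lambda\varepsilon+4M^2\int_{\{g>\Lambda\}}g.$$
For fixed $n$, the laws of the sample under $f$ and $f_0$ are therefore uniformly close in total variation as $\varepsilon\to0$. The loss of $\hat f$ is bounded by $(2M)^p$. Hence its maximal risk on $\mathcal F$ is at most $CS+o(1)$, and we let $\varepsilon\to0$. □

**Proof of Lemma 3.2.** The bound $2M|B|^{1/r}$ is immediate, and it proves the lemma when $t_k<1$. Let $t_k\ge1$.

Keep each point $x$ of $Z$ outside $H_k$ with probability $2^{-k}/g(x)$, discard the points in $H_k$, and add $W_k$. The result is a Poisson sample with constant intensity $m2^{-k}\asymp t_k$. Its size $P$ satisfies
$$\mathbb E(1+P)^{-\alpha r}\le Ct_k^{-\alpha r},$$
because $\mathbb P(P\le\mathbb EP/2)\le e^{-\mathbb EP/8}$. Lemma 2.1, applied conditionally on $f$ and $P$, gives an estimator $T$ with
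$$\|T-f\|_{r,B}\le Ct_k^{-\alpha}|B|^{1/r-1/q}.$$
It is a function of $Z$, $W_k$ and an independent randomization $U$. Since
$$f-\mathbb E(f\mid\mathcal G)=f-T+\mathbb E(T-f\mid\mathcal G,U),$$
Jensen's inequality gives $\|f-\mathbb E(f\mid\mathcal G)\|_{r,B}\le2\|T-f\|_{r,B}$. The bound for $d_k$ follows from the triangle inequality and $t_{k+1}=t_k/2$. □

**Proof of Lemma 3.3.** If $t_k<1$ or $\delta_k=0$, then $W_k$ is empty and there is nothing to prove. Otherwise, for $0\le i\le m$, put
$$\mathcal H_i=\sigma(Z,Z_1',\dots,Z_i',W_{k+1},W_{k+2},\dots),\qquad\Psi_i=I(f;W_k\mid\mathcal H_i).$$

Let $Q_h$ be the law of $W_k$ when the regression function is $h$. For any $\mathcal H_0$-measurable $h$, we have $\Psi_0\le\mathbb E\,\mathrm{KL}(Q_f,Q_h)$. This is because the conditional law of $W_k$ given $\mathcal H_0$ minimizes the expected divergence. Take $h=\mathbb E(f\mid\mathcal H_0)$. Lemma 3.2, at index $k+1$ and with $r=2\le q$, gives
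$$\Psi_0\le\frac{m2^{-k}}2\,\|f-h\|_{2,H_k}^2\le Ct_k\delta_kA_k^2=CN_k.\tag{4.1}$$

Given $f$, the layer $W_k$ is independent of $\mathcal H_{i+1}$. Expanding $I(f,Z'_{i+1};W_k\mid\mathcal H_i)$ by the chain rule in both orders gives
$$\Psi_i-\Psi_{i+1}=I(Z'_{i+1};W_k\mid\mathcal H_i)\ge0.\tag{4.2}$$
Hence $I(f;W_k\mid\mathcal G_{k+1})=m^{-1}\sum_{i<m}\Psi_i\le CN_k$, which is the first assertion.

Let $P^1_x$ and $P^0_x$ be the conditional laws of $f(x)+\xi$ given $(\mathcal H_i,W_k)$ and given $\mathcal H_i$, respectively. Here $\xi$ is a fresh standard Gaussian variable. Let $\Delta_i(x)$ be the difference of their means. The design point of $Z'_{i+1}$ is independent of $(f,\mathcal H_i,W_k)$, so
$$I(Z'_{i+1};W_k\mid\mathcal H_i)=\int_0^1\mathbb E\,\mathrm{KL}(P^1_x,P^0_x)\,g(x)\,dx.$$
By Hoeffding's lemma, the centred moment generating function of $P^0_x$ is at most $\exp(\lambda^2(1+M^2)/2)$. The Donsker–Varadhan inequality therefore yields
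$$\mathrm{KL}(P^1_x,P^0_x)\ge\sup_{\lambda\in\mathbb R}\Big(\lambda\Delta_i(x)-\frac{\lambda^2(1+M^2)}2\Big)=\frac{\Delta_i(x)^2}{2(1+M^2)}.$$
Since $\iota$ is independent of all the other variables, $d_k=\Delta_\iota$. Summing (4.2) over $i$ gives
$$m\,\mathbb E\int d_k^2g=\sum_{i<m}\mathbb E\int\Delta_i^2g\le2(1+M^2)\Psi_0.$$
Now use (4.1) and $m\asymp n$. □

**Proof of Lemma 3.4.** We may assume $\delta_k>0$, since otherwise $d_k=0$. On $V_j$ we have $g>2^{-j-1}$, so Lemma 3.3 gives
$$\|d_k\|_{2,V_j}^2\le C\frac{N_k}{t_j}=C2^{-(k-j)}\delta_kA_k^2.\tag{4.3}$$

*The case $p\le2$.* By Hölder's inequality and (3.3),
$$\|d_k\|_{p,V_j}\le C\delta_j^{1/p-1/2}(N_k/t_j)^{1/2}\le C2^{-(1/2-\alpha)(k-j)}u_j.$$

*The case $p>2$, $A_k=1$.* Since $|d_k|\le2M$, (4.3) gives $\|d_k\|_{p,V_j}^p\le C2^{-(k-j)}u_k^p$.

*The case $p>2$, $A_k<1$, $q<\infty$.* Lemma 3.2 gives $\|d_k\|_{q,[0,1]}\le Ct_k^{-\alpha}=C\delta_k^{1/q}A_k$. Write $1/p=\lambda/2+(1-\lambda)/q$, where $\lambda>0$ because $p<q$. Interpolation with (4.3) yields
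$$\|d_k\|_{p,V_j}\le C2^{-\lambda(k-j)/2}u_k.$$

*The case $p>2$, $A_k<1$, $q=\infty$.* Here $A_k=t_k^{-\alpha}=2^{\alpha(k-j)}A_j$. Lemma 3.2 with $r=p^2$ and $B=H_j$ gives $\|d_k\|_{r,V_j}^r\le C\delta_jA_k^r$. Put $\lambda=(p^2-p)/(p^2-2)$, so that $p=2\lambda+r(1-\lambda)$. By Hölder's inequality and (4.3),
$$\|d_k\|_{p,V_j}^p\le C2^{-\lambda(k-j)}\delta_k^\lambda\delta_j^{1-\lambda}A_k^p=C2^{-(\lambda-\alpha p(1-\lambda))(k-j)}u_k^{p\lambda}u_j^{p(1-\lambda)}.$$
Finally,
$$\lambda-\alpha p(1-\lambda)=\frac{p\,(p-1-\alpha(p-2))}{p^2-2}>0.\qquad\square$$

**Proof of Lemma 3.5.** In this proof, constants may depend on $\omega$. Put $\eta=2^{-\alpha p/2}$ and
$$\mathcal K=\{K\}\cup\{k<K:\delta_{k+1}\le\eta\delta_k\}.$$
If $k<K$ and $k\notin\mathcal K$, then $u_{k+1}\ge2^\alpha\eta^{1/p}u_k=2^{\alpha/2}u_k$. Consequently, $\sum_{k\in\mathcal K}u_k^p\ge cS$.

Let $B_k=\Omega\cap V_k$ for $k\in\mathcal K\setminus\{K\}$, and let $B_K=\Omega\cap H_K$. These sets are disjoint, and $c\delta_k\le|B_k|\le\delta_k$. Cut $B_k$ into $\lceil N_k\rceil\le2N_k$ cells of equal measure. To each cell attach its indicator multiplied by $\rho A_k$, where $0<\rho\le\min(1,M)$. These functions form $\Phi$.

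Each function at level $k$ has $\|\phi\|_2^2\ge c\rho^2/t_k$. The sum of the functions at level $k$ has $\mathbb L^q$ norm at most $\rho A_k\delta_k^{1/q}=\rho t_k^{-\alpha}$. Summing two geometric series, which converge because $0<\alpha<1/2$, gives
$$\|e_{\Phi,m}\|_q\le C\rho\sum_kt_k^{-\alpha}\min\Big(1,\sqrt{\frac{t_k}{\rho^2m}}\Big)\le C\rho^{1-2\alpha}m^{-\alpha}.$$
Choose $\rho$ so small that $C\rho^{1-2\alpha}\le L'$.

For every $k$, including $k=0$, we have $\int_{H_k}g\le2^{-k}\delta_k$. So the mean of $n\int\phi^2g$ over the cells of $B_k$ is at most $\rho^2t_k\delta_kA_k^2/N_k\le1$. By Jensen's inequality, level $k$ contributes at least
$$e^{-2}\rho^pA_k^p|B_k|\ge c\rho^pu_k^p$$
to the sum in the lemma. Summing over $\mathcal K$ finishes the proof. □

**Proof of Proposition 3.1.** Take the sets $\Omega_i$ of (3.8) and fix $i$. Since $\int g=1$, there is $\Lambda$ such that
$$U_2=\Omega_i\cap\{1/2<g\le\Lambda\}$$
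has positive measure. For $k\ge1$, the set $U_1=\Omega_i\cap H_k$ also has positive measure, because $g$ is not bounded from below. For $n$ large, put $t=n2^{-k}$ and define two functions.

- If $q<2$, let $h_1$ be the indicator of a subset of $U_1$ of measure $t^{-\alpha q}$, and let $h_2=t^{-\alpha}\mathbf 1_{U_2}$.
- If $q>2$, let $h_1=t^{-\alpha}\mathbf 1_{U_1}$, and let $h_2$ be the indicator of a subset of $U_2$ of measure $t^{-\alpha q}$.

In both cases,
$$\|h_1+h_2\|_q\le2t^{-\alpha},\qquad\|h_2\|_p^p\ge|U_2|t^{-\alpha p}.$$
As $n\to\infty$ with $k$ fixed, $N=t\|h_1\|_2^2$ tends to infinity. Also $\|h_2\|_2^2/\|h_1\|_2^2$ is of order $t^{-\alpha|q-2|}$, which tends to zero. We may therefore assume that
$$N\ge1,\qquad2^k\Lambda\|h_2\|_2^2\le\|h_1\|_2^2.$$

Cut each of the two supports into $\lceil N\rceil$ cells of equal measure, and match the cells in pairs. Let $\Phi_i$ consist of the restrictions of $\rho(h_1+h_2)$ to these pairs, where $0<\rho\le\min(1,M)$. Each $\phi\in\Phi_i$ satisfies
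$$\|\phi\|_2^2\ge\frac{\rho^2}{2t},\qquad n\int\phi^2g\le\frac{t\|h_1\|_2^2+n\Lambda\|h_2\|_2^2}{N}\le2.$$
Using $\min(1,y^{1/2})\le y^\alpha$, we get $\|e_{\Phi_i,m}\|_q\le4\rho^{1-2\alpha}m^{-\alpha}$. Choose $\rho$, independently of $k$ and $n$, so that
$$4\rho^{1-2\alpha}\le\frac{2^{-i}L}{2+M}.$$

The contribution of $\Phi_i$ to the bound of Lemma 2.2(b), with $B=\{g>1/2\}$, is at least
$$\tfrac12e^{-4}\rho^p|U_2|\,2^{k\alpha p}n^{-\alpha p}.$$
Choose first $k$ so that this exceeds $i\,n^{-\alpha p}$, and then $n=n_i\ge i$ large enough for the construction. By Lemma 2.2, the hypercube of $\bigcup_i\Phi_i$ has the required properties. □

**Proof of Corollary 3.1.** Here $\delta_k\asymp2^{-k/\sigma}$, so the $k$-th term of $n^{\alpha p}S_n(g)$ is of order $2^{k\alpha p(1-1/(\sigma a))}$. Condition (3.1) is equivalent to $\delta_k\ge t_k^{-\kappa}$. Thus
$$t_K\asymp n^{1/(1+\kappa\sigma)},\qquad\delta_K\asymp t_K^{-\kappa},\qquad K+1\asymp\ln n.$$
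The three cases follow from Theorem 3.1. In the last case the sum is of the order of its final term, and $u_K\asymp n^{-w}$.

For the last assertion, $\alpha q=s\pi>1$, so $1/\kappa=2s+1-2/\pi$. Then $\alpha/\kappa-1/q=s-1/\pi$, and
$$w=\frac{\alpha/\kappa+1/p-1/q}{1/\kappa+\sigma}=v.\qquad\square$$

**Proof of Corollary 3.2.** Put $\alpha=s/(2s+1)$. We use Theorem 3.2 of Chesneau (2006) with $g\equiv1$. For $s>1/\pi+1/2$ and $\pi<q<\pi(2s+1)$, it bounds the minimax value of $\mathbb E_f\|\hat f-f\|_q^q$ on $\mathcal F$ by a constant times $n^{-\alpha q}$. Hence $\mathcal F$ is of order $(\alpha,q)$ for each such $q$, with $L$ depending on $q$.

Let $q$ increase to $\pi(2s+1)$. Eventually $q>\max(p,2)$ and $\alpha q>1$. Moreover, $a$ decreases to $a_*$ and $w$ tends to $v$. The two assertions follow from Theorem 3.2(i) and Corollary 3.1. □

## References

Antoniadis, A., Pensky, M., and Sapatinas, T. (2014). Nonparametric regression estimation based on spatially inhomogeneous data: minimax global convergence rates and adaptivity. *ESAIM Probab. Stat.*, 18:1–41.

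Chesneau, C. (2006). Regression with random design: a minimax study. Preprint hal-00014248v2.

Gaïffas, S. (2005). Convergence rates for pointwise curve estimation with a degenerate design. *Math. Methods Statist.*, 14(1):1–27.

Hsu, D. and Sabato, S. (2016). Loss minimization and parameter estimation with heavy tails. *J. Mach. Learn. Res.*, 17(18):1–40.

Kpotufe, S. and Martinet, G. (2021). Marginal singularity and the benefits of labels in covariate-shift. *Ann. Statist.*, 49(6):3299–3323.

Ma, C., Pathak, R., and Wainwright, M. J. (2023). Optimally tackling covariate shift in RKHS-based nonparametric regression. *Ann. Statist.*, 51(2):738–761.

Montanari, A. (2008). Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*, 19(4):385–403.

Nemirovski, A. S. and Yudin, D. B. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.

Pathak, R., Ma, C., and Wainwright, M. J. (2022). A new similarity measure for covariate shift with applications to nonparametric regression. *Proc. 39th ICML*.

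Raghavendra, P. and Tan, N. (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. *Proc. 23rd SODA*.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Xu, A. and Raginsky, M. (2017). Information-theoretic analysis of generalization capability of learning algorithms. *Adv. Neural Inf. Process. Syst.*, 30.

Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. *Ann. Statist.*, 27(5):1564–1599.

Zamolodtchikov, P. (2026). A minimax theory of nonparametric regression under covariate shift. arXiv:2603.05897.
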